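# When Is Combining Evidence Worth It in Finite-Sample Causal Verification?

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many interventional samples, Meek rules can be used in two ways. One can test edges separately and propagate the conclusions, or one can combine inconclusive evidence along the rules before concluding anything. Yan, Xu and Lipton (2024) introduced the second approach and showed that it can be much more powerful under uniform sampling. We ask whether any advantage survives when each approach uses its own best design. For their merging rule, the first-order gain on an $n$-node graph is at most $n$. It disappears when the whole graph must be verified or when all evidence grows at the same rate, and its worst case for one target edge is $\Theta(\log n)$. Our main result is that for a set of target edges the gain can be $n^{1-o(1)}$. Combining evidence from only $r$ intervened nodes at a time still loses a factor $n^{1-o(1)}/r$, which is tight. We also prove the separation in a linear Gaussian model, at every error level $\alpha\le 0.05$, against arbitrary per-edge tests and adaptive policies that know the true graph. As a by-product, the worst-case integrality gap of the flow relaxation of Directed Steiner Forest is $n^{1-o(1)}$.

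## 1. Introduction

Observational data generally determine a causal DAG only up to Markov equivalence, and interventions are needed to orient the remaining edges. Since each interventional sample is noisy, orienting an edge is a sequential testing problem. Yan et al. (2024) treat it with e-processes, and their framework offers two options.

1. **Test, then propagate.** Run one anytime-valid test per orientation, using interventions on the two endpoints of the edge. Apply Meek rules to the edges that have been decided.
2. **Combine evidence.** Expand an orientation into a tree of its implications, and merge the e-processes along each path of the tree. An edge can then be decided while all the edges supplying the evidence remain undecided.

Their Proposition 4.8 shows that on a chain the second option can multiply the growth rate by $\Omega(n)$. That comparison fixes the uniform policy, under which the first option spends almost every sample away from the edge being tested. An experimenter who chose the first option would sample that edge directly, and the advantage would vanish. This raises the following question.

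*How many samples can combining evidence save when both options use their best designs?*

Concentrating on a few decisive edges is a strong competitor, and we prove that it is close to optimal in several natural cases. It fails when many targets can share one thinly spread experiment but cannot share a small set of decisive edges. We show that this failure can be almost as large as the number of nodes permits.

**Our Contributions:** In Section 3, we bound the gain in terms of the number of nodes, the number of targets and the spread of the growth rates. In Section 4, we construct one instance on which all three bounds are tight up to $n^{o(1)}$. In Section 5, we turn it into a separation of expected stopping times, in which uniform sampling with combined evidence beats every adaptive policy without it by $n^{1-o(1)}$. Related work and the sources of our techniques are discussed in Appendix A.

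## 2. Problem Setup

Let $G$ be the true DAG on a set $V$ of $n$ nodes, and let $|\overline G|$ be its number of edges. We assume causal sufficiency and that its Markov equivalence class $\mathcal M$ is known. An edge is *reversible* if some member of $\mathcal M$ reverses it. In round $t$, a policy intervenes on one node $I_t$ and observes one sample of all the variables.

The task is to verify a nonempty set $F$ of reversible *target* edges. The design may depend on $G$, but errors must be controlled under every member of $\mathcal M$. An *alternative* is a DAG $D\in\mathcal M$ that reverses a target. Verification ends when every alternative has been ruled out.

For a reversible edge $e$ with endpoint $v$, let $g_v(e)>0$ be the growth rate, per sample at $v$, of the log e-process against the false orientation of $e$. We allow arbitrary positive rates. This covers Proposition 3.11 of Yan et al., as well as e-processes tuned to each edge. Let $g_{\min}$ and $g_{\max}$ be the extreme rates, and put $\kappa=g_{\max}/g_{\min}$.

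Up to a logarithmic penalty, the merging rule of Yan et al. (their Proposition 4.5) takes the largest log e-process at each intervened node and adds these across nodes. Accordingly, define
$$\gamma_v(D)=\max\{g_v(e): e\ni v,\ e\text{ is reversed in }D\},\qquad \max\emptyset=0.$$

**Definition 2.1** (First-order cost). For $1\le r\le n$, let $T_r(F)$ be the minimum of $|\omega|=\sum_v\omega_v$ over allocations $\omega\in\mathbb R_{\ge0}^V$ with the following property: for every alternative $D$, the $r$ largest of the numbers $\omega_v\gamma_v(D)$ sum to at least $1$.

Thus $T_1\ge T_2\ge\dots\ge T_n$. To interpret these costs, give node $v$ about $\omega_v\ln(1/\alpha)$ samples and keep only terms of order $\ln(1/\alpha)$.

- Testing and then propagating costs between $T_2$ and $T_1$, because Meek rules are sound and complete (Meek, 1995).
- Implication trees whose paths each touch at most $r$ nodes cost at least $T_r$, because every alternative contains some path.
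- Full combination costs $T_n$. Here the paths list complete DAGs, and each base e-process is averaged with the constant $1$ so that its growth is never negative.

The gain from combining evidence therefore lies between $T_2/T_n$ and $T_1/T_n$.

## 3. Limits on the gain from combining evidence

**Theorem 3.1.** *For every $G$, every choice of rates and every $F$:*

1. *$T_r(F)\le (n/r)\,T_n(F)$ for all $r$.*
2. *If $F$ is the set of all reversible edges, then $T_2(F)=T_n(F)$.*
3. *$T_1(F)\le\kappa\,T_n(F)$.*
4. *$T_1(F)\le 6|F|\ln(4n)\,T_n(F)$.*

Parts 2 and 3 rest on known structure from noiseless verification. Together with part 4, they show that a large gain needs unequal rates and many targets, but not all edges as targets. The logarithm in part 4 is necessary.

**Proposition 3.2.** *Let $G$ be the complete DAG on $1,\dots,n$, let $F=\{1\to n\}$, and give the edge $i\to j$ rate $1/(j-i)$ at both endpoints. Then $T_2(F)\ge\frac18(\ln n)\,T_n(F)$.*

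Both results are proved in Appendix B.

## 4. A graph on which evidence must be combined

### 4.1. Construction

In a complete DAG, reversing $a\to b$ forces the reversal of an edge on every directed path from $a$ to $b$. We build a digraph $H$ of strong edges in which each target has almost $n$ disjoint paths, yet choosing just one path per target uses almost $n$ nodes in total.

For an integer $d\ge4$, put
$$k=d^4,\qquad Q=2^d,\qquad \Gamma=\mathbb Z_{kQ}^d,\qquad q=|\Gamma|.$$
Let $Y\subset\Gamma$ be a largest subset of $\{0,\dots,Q-1\}^d$ whose elements have the same Euclidean norm. Then $|Y|\ge Q^d/(dQ^2)$.

We work with strings $x\in\Gamma^d$ and $y\in Y^d$. For each $i\in[k]$, let $h_i$ assign an element of $\Gamma$ to every pair of prefixes $(x_{<j},y_{<j})$. Define $\phi_i(x,y)\in\Gamma^d$ by
$$\phi_i(x,y)_j=x_j+i\,y_j+h_i(x_{<j},y_{<j}),\qquad j\in[d].\tag{1}$$

The digraph $H$ has a source $a_x$ and a sink $b_x$ for each $x$. For each $(i,p)\in[k]\times\Gamma^d$ it has a *gate*, which is a directed edge on two nodes of its own. For each $(x,y)$, add the $k+1$ connecting edges needed to form the *route*
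$$a_x\to\text{gate }(1,\phi_1(x,y))\to\cdots\to\text{gate }(k,\phi_k(x,y))\to b_x.$$
Then $H$ is acyclic and has $n_d=(2k+2)q^d$ nodes. Each route has $L=2k+1$ edges. Put
$$P=|Y|^d,\qquad C=k(q/32)^{d-1}.$$

**Lemma 4.1** (No other paths). *For any functions $h_i$ and any $x$, the $P$ routes from $a_x$ to $b_x$ are internally node-disjoint. They are the only directed paths from $a_x$ to $b_x$ in $H$.*

**Lemma 4.2** (No small cover). *The functions $h_i$ can be chosen so that the following holds. If a set of gates contains, for every $x$, all the gates of some route from $a_x$ to $b_x$, then it has at least $C$ elements.*

Fix such functions. Given a large $n$, choose $d$ with $n_d\le n<n_{d+1}$ and pad $H$ with isolated nodes. Since $\ln n_d=d^3\ln2+4d^2\ln d+O(\ln d)$ and $q/|Y|\le k^ddQ^2$, we have
$$C\le n,\qquad \max\{n/P,\ n/C,\ L\}\le e^{O(d^2\ln d)}.\tag{2}$$
We write
$$\rho_n=\exp\big(c(\ln n)^{2/3}\ln\ln n\big)=n^{o(1)},$$
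where $c$ is a sufficiently large absolute constant.

### 4.2. The gain is nearly linear

Let $G$ be the complete DAG given by a topological order of $H$, so that $\mathcal M$ consists of all $n!$ orders. Let $F=\{a_x\to b_x:x\in\Gamma^d\}$.

**Lemma 4.3.** *For every set $U$ of fewer than $C$ nodes, there is an alternative $D$ such that the edges of $H$ reversed in $D$ form a matching with no endpoint in $U$.*

**Theorem 4.4.** *Give rate $1$ at both endpoints to the edges of $H$, and rate $1/n$ to all other edges. Then $|F|\le n$, $\kappa=n$, and for every $r$,*
$$T_r(F)\ \ge\ \frac{n}{r\rho_n}\,T_n(F).$$

Hence parts 1, 3 and 4 of Theorem 3.1 are simultaneously tight up to $n^{o(1)}$. The theorem also quantifies the trade-off in Remark 4.4 of Yan et al., where the expansion of an implication tree is stopped early. On this instance, paths with $n^{1-o(1)}$ edges are needed to come within $n^{o(1)}$ of the optimal cost.

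The construction has a consequence in network design. In Directed Steiner Forest, one seeks a cheapest subgraph containing a directed path for each of several source–sink pairs. Its flow relaxation buys fractional capacities that support a unit flow for each pair separately.

**Corollary 4.5.** *The largest integrality gap of this relaxation on $n$-node digraphs lies between $n/\rho_n$ and $4n$. The lower bound holds on acyclic digraphs with costs in $\{0,1\}$.*

The proofs for this section are in Appendix C.

## 5. Separation in a linear Gaussian model

Theorem 4.4 concerns growth rates and one merging rule. We now compare stopping times and allow the competitor arbitrary statistics.

**Definition 5.1** (Local procedures). A *test* has a null $\mathcal H\subseteq\mathcal M$ and a support $R\subseteq V$. Its decision to reject is permanent. It is a function of the intervened nodes so far and the full samples from rounds with $I_t\in R$. The test has *level* $\beta$ if, for every $D\in\mathcal H$ and every randomized adaptive policy, it ever rejects with probability at most $\beta$.

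A *procedure* consists of finitely many tests and a policy, which may use all the data. It is *$r$-local* if every support has at most $r$ nodes. Its stopping time $\tau$ is the first time at which every alternative belongs to a rejected null.

A *test-then-propagate* procedure has one test for each of the $2|\overline G|$ orientations. Each test is supported on the endpoints of its edge and has level $\alpha/|\overline G|$, as in Proposition 3.6 of Yan et al. By soundness, Meek rules cannot derive all the targets before $\tau$.

**The model.** Take $H,G,F$ from Section 4. Let $W$ be the symmetric matrix with zero diagonal, entry $1$ on the edges of $H$, and entry $1/n$ elsewhere. The observational distribution is $N(0,\Sigma)$, where $\Sigma=I+\theta W$. For each order $D$, regressing every variable on its predecessors gives a linear model with this distribution. An intervention on $v$ adds $1$ to its noise term.

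**Theorem 5.2** (Main result). *Let $n$ be large and let $\theta>0$ be sufficiently small in terms of $n$. For every $\alpha\in(0,1/20]$, the following hold with $\tau_0=\theta^{-2}\ln(1/\alpha)$.*

1. *There are tests of level $\alpha/|F|$, one against the reversal of each target, for which round-robin sampling gives $\mathbb E_G[\tau]\le\rho_n\tau_0$.*
2. *Every test-then-propagate procedure has $\mathbb E_G[\tau]\ge n\tau_0/\rho_n$.*
3. *Every $r$-local procedure with $M$ tests of level $\alpha$ has $\mathbb E_G[\tau]\ge n\tau_0/(r\rho_n)$, provided $\alpha\le(2^{r+1}M)^{-4}$.*

By a union bound, the tests in part 1 produce an anytime-valid partially oriented graph with error probability at most $\alpha$. The proof is in Appendix D.

**Remark 5.3.** The noiseless theory does not see this difficulty. If $G$ lists the sources first and the sinks last, one noiseless intervention on any gate node orients every target.

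## 6. Conclusion

Under optimal designs, combining evidence along Meek rules saves nothing to first order when the whole graph is verified. For a set of target edges it can save almost a factor $n$, which is the most possible.

The near-linear separation is asymptotic: it needs very large graphs and weak effects, and we make no empirical claim. Theorem 3.1 concerns the merging rule of Yan et al., and its parts 2–4 are not claimed for statistics that exploit the covariance within a sample.

## Impact Statement

This work is mathematical and concerns the efficiency of experiments. We foresee no specific societal risk.

## A. More Related Works

**Finite-sample causal discovery:** The closest work is Yan et al. (2024), whose Proposition 4.8 and Remark C.9 prompted our question. Greenewald et al. (2019) study noisy interventions on trees. Elahi et al. (2024) and Xu & Zhang (2026) design adaptive fixed-confidence learners. We know of no earlier comparison of combined and local tests under their respective optimal designs.

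**Noiseless verification:** Choo et al. (2022) characterize verifying sets through covered edges, and part 2 of Theorem 3.1 is a direct analogue. Choo & Shiragur (2023), building on Ghassami et al. (2018), reduce subset verification to stabbing intervals in a rooted tree. Part 3 uses their interval structure, which we rederive in the form we need.

**Unique paths:** Without the shifts $h_i$, formula (1) is the familiar construction from spheres (Behrend, 1946; Ruzsa & Szemerédi, 1978; Alon, 2002). Lemma 4.1 is essentially the disjoint-unique-paths property of Assadi et al. (2024). The new ingredient is Lemma 4.2. For the unshifted construction, such a statement would resemble the arithmetic Kakeya conjecture (see Green & Ruzsa, 2019). We avoid that problem by shifting each symbol by a random function of the preceding ones, a device reminiscent of tree codes (Schulman, 1996).

**Integrality gaps:** Polynomial gaps with smaller exponents are known for label cover relaxations (Charikar et al., 2011), Directed Steiner Tree (Li & Laekhanukit, 2022) and Directed Steiner Forest (Bodwin et al., 2023). The last of these also uses extremal path systems. To our knowledge, no gap of $n^{1-o(1)}$ was known.

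## B. Deferred Proofs from Section 3

We use two published facts.

**Fact 1** (Andersson et al., 1997). The connected components formed by the reversible edges are induced chordal subgraphs of the skeleton. The members of $\mathcal M$ are obtained by orienting each component independently, without cycles or v-structures, and keeping all other edges.

**Fact 2** (Chickering, 1995). Call $u\to v$ *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Reversing one covered edge of $G$ gives a member of $\mathcal M$. Every member other than $G$ reverses some covered edge of $G$.

### B.1. Parts 1 and 2 of Theorem 3.1

The $r$ largest of $n$ nonnegative numbers carry at least an $r/n$ share of their sum. Scaling an allocation by $n/r$ proves part 1.

For part 2, let $\omega$ be feasible for $T_n$. Reversing a single covered edge $e=uv$ gives an alternative, so $\omega_ug_u(e)+\omega_vg_v(e)\ge1$. Every alternative reverses a covered edge, so $\omega$ is feasible for $T_2$. ∎

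### B.2. Alternatives to a single target

Fix a target $u\to v$ and work inside its component. Number the ancestors of $v$ in $G$, including $v$, as $1,\dots,m$ in topological order. Thus $v=m$.

For $i<m$, the children of $i$ in $[m]$ form a nonempty interval $\{i+1,\dots,\bar i\}$. To see this, use downward induction on $i$. The node $i$ has a child in $[m]$. If $j>i+1$ is such a child, then $j-1$ is also a parent of $j$, and the absence of v-structures gives $i\to j-1$.

Put $\bar m=m$. Distinct nodes $i,j\in[m]$ are adjacent exactly when $[i,\bar i]$ and $[j,\bar j]$ meet. Note that $\bar u=m$.

Call $B\subseteq[m]$ *closed* if it contains $m$ and, with each $c\in B$, every neighbor $z\in[m]$ of $c$ with $\bar z>\bar c$. For $D\in\mathcal M$, let $A_D\subseteq[m]$ consist of $m$ and those nodes of $[m]$ that are its ancestors in $D$. Then $D$ reverses the target if and only if $u\notin A_D$.

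**Lemma B.1.**

1. *If $c,z\in[m]$, $c\to z$ in $D$ and $\bar z>\bar c$, then $z\in A_D$. Consequently $A_D$ is closed.*
2. *For each closed $B$ there is a DAG $D_B\in\mathcal M$ that reverses exactly those edges $a\to b$ within $[m]$ for which $a\notin B$ and either $b\in B$ or $\bar b>\bar a$.*

*Proof.* For (1), take a shortest skeleton path from $z$ to $m$ within $\{z\}\cup[\bar z,m]$. Its only node adjacent to $c$ is $z$, so prepending $c$ gives an induced path. This path begins with $c\to z$ and has no collider in $D$, so it is directed. For closedness, a neighbor $z$ of $c\in A_D$ with $\bar z>\bar c$ is either a parent of $c$ in $D$ or is covered by the statement just proved.

For (2), list $B$ in increasing order. Then list the other nodes $a\in[m]$ by decreasing $\bar a$, breaking ties in increasing order. Finally, list the rest of the component in a topological order of $G$. This order reverses exactly the stated edges.

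It remains to check that parent sets are cliques. Nodes in $B$ or outside $[m]$ gain no parents. If $a\in[m]\setminus B$, each of its parents $c$ has $\bar c\ge\bar a$, by closedness if $c\in B$ and by the ordering otherwise. All these intervals $[c,\bar c]$ contain $\bar a$, so the parents are pairwise adjacent. Now apply Fact 1. ∎

### B.3. Part 3 of Theorem 3.1

For the target $f=u\to m$, let $w\le u$ be the largest index all of whose parents $p$ in the component have $\bar p=m$. Node $1$ qualifies, so $w$ exists. Put $I_f=[w,m]$.

*Some alternative reverses only edges within $I_f$.* Let $B=[1,w-1]\cup\{m\}$. A node $c<w$ with a neighbor in $[w,m]$ is a parent of $w$, so $\bar c=m$. Hence $B$ is closed. It omits $u$, and $D_B$ has the claimed property. Thus any $\omega$ feasible for $T_n$ satisfies
$$\sum_{c\in I_f}\omega_c\ge1/g_{\max}.\tag{3}$$

*A DAG that reverses $f$ reverses an edge at every $c\in I_f$.* Suppose $D$ agrees with $G$ on all edges at $c$. A shortest path from $c$ to $m$ within $[c,m]$ is then directed in $D$, so $c\in A_D$. If $c\ge u$, then $u=c$ or $u\to c$ in $D$, so $u\in A_D$.

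Now let $w\le c<u$. By maximality of $w$,
$$\text{for each }j\in(w,u]\text{ there is a node }p\text{ with }p<j\le\bar p<m.\tag{4}$$
For $j=c+1$, this node equals $c$ or is a parent of $c$, so it lies in $A_D$. Among all $p\in A_D$ with $p<u$ and $w<\bar p<m$, choose one maximizing $\bar p$. If $\bar p<u$, then (4) with $j=\bar p+1$ gives a node $z$ with $z\le\bar p<\bar z<m$. It is adjacent to $p$ and so lies in $A_D$, contradicting the choice of $p$. Therefore $p<u\le\bar p<\bar u$, and closedness gives $u\in A_D$. In both cases $D$ keeps $f$.

*Rounding.* Join each node to its last parent in its component. This gives a rooted forest in which every $I_f$ is a downward path. Repeatedly select a remaining path whose top node is deepest, mark that node, and discard all paths containing it. Any remaining path that meets the selected one contains its top, so the selected paths are disjoint.

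Suppose $s$ paths are selected. By (3), $T_n\ge s/g_{\max}$. Every $I_f$ contains a marked node, so placing $1/g_{\min}$ on each marked node is feasible for $T_1$. Hence $T_1\le s/g_{\min}\le\kappa T_n$. ∎

### B.4. Part 4 of Theorem 3.1

Since $T_1$ is subadditive and $T_n$ is monotone in $F$, it suffices to treat $F=\{u\to m\}$.

Give each reversible edge the length $\ell(e)=1/\max_{w\in e}g_w(e)$. For $a\in[m]$, let $\delta(a)$ be the least total length of an edge set $K$ such that $a\in A_D$ whenever $D\in\mathcal M$ agrees with $G$ on $K$. Put $\Delta=\delta(u)>0$. Take an optimal $K$ for $u$, and for each $e\in K$ allocate $\ell(e)$ to its endpoint of higher rate. This shows $T_1\le\Delta$.

We have $\delta(m)=0$. For an edge $e=a\to b$ of $G$ within $[m]$, we have $\delta(a)\le\delta(b)+\ell(e)$. If $\bar b>\bar a$, Lemma B.1(1) also gives $\delta(a)\le\ell(e)$. Since every $A_D$ is closed, so is $B_s=\{a:\delta(a)\le s\}$. For $0\le s<\Delta$, the DAG $D_{B_s}$ is therefore an alternative.

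If this alternative reverses $e=a\to b$, then Lemma B.1(2) gives
$$\delta(b)\le s<\delta(a)\le\delta(b)+\ell(e)\qquad\text{or}\qquad s<\delta(a)\le\ell(e).$$
Since $g_w(e)\le1/\ell(e)$, it follows that
$$\gamma_w(D_{B_s})\le\frac1{|s-\delta(w)|}+\frac1s\quad\text{for }w\in[m],$$
while $\gamma_w(D_{B_s})=0$ for other nodes.

Let $\Omega$ be the set of $s\in[0,\Delta)$ at distance at least $\Delta/(4n)$ from every $\delta(w)$, including $\delta(m)=0$. Its measure is at least $\Delta/2$. Over $\Omega$, the two terms above integrate to at most $2\ln(4n)$ and $\ln(4n)$. For any $\omega$ feasible for $T_n$,
$$\frac\Delta2\le\int_\Omega\sum_w\omega_w\gamma_w(D_{B_s})\,ds\le3\ln(4n)\,|\omega|.$$
Thus $T_1\le\Delta\le6\ln(4n)T_n$. ∎

### B.5. Proof of Proposition 3.2

For $c\in[n-1]$, let $D_c$ be the order $c+1,\dots,n,1,\dots,c$. Then $1/\gamma_v(D_c)$ equals $c+1-v$ for $v\le c$, and $v-c$ for $v>c$. If $\omega$ is feasible for $T_2$, each $c$ has a node $v$ with $\omega_v\gamma_v(D_c)\ge1/2$. One node serves at most $4\omega_v$ values of $c$. Hence $T_2\ge(n-1)/4\ge n/8$.

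For an arbitrary alternative $D$, let $S$ consist of node $1$ and the nodes after it in $D$. Then $n\notin S$, and each pair $i<j$ with $i\in S$ and $j\notin S$ is reversed. Split $1,\dots,n$ into maximal runs inside or outside $S$. Each run inside $S$ is followed by a node outside it, and each run outside $S$ is preceded by a node inside it. A run of length $s$ therefore contributes at least $1+\frac12+\dots+\frac1s$ to $\sum_v\gamma_v(D)$. Harmonic numbers are subadditive, so this sum is at least $\ln n$. The uniform allocation gives $T_n\le n/\ln n$. ∎

## C. Deferred Proofs from Section 4

### C.1. Proof of Lemma 4.1

Fix $x$ and $i$, and let $y\ne y'$ first differ at position $j$. The shifts at that position agree. Also $iy_j\ne iy'_j$ in $\Gamma$, because all entries of these integer vectors lie in $[0,kQ)$. So $\phi_i(x,y)\ne\phi_i(x,y')$, which proves disjointness.

Now take any directed path from $a_x$ to $b_x$. Its connecting edges come from routes $(x^0,y^0),\dots,(x^k,y^k)$ satisfying
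$$x^0=x^k=x,\qquad \phi_i(x^{i-1},y^{i-1})=\phi_i(x^i,y^i)\quad(i\in[k]).$$
We show by induction on $j$ that these routes agree at position $j$. If they agree before $j$, the shifts cancel and leave
$$x_j^{i-1}+iy_j^{i-1}=x_j^i+iy_j^i\qquad(i\in[k]).\tag{5}$$
Summing over $i$ gives $y_j^0+\dots+y_j^{k-1}=ky_j^k$ in $\Gamma$. Both sides have entries in $[0,kQ)$, so the equation holds over the integers. All these vectors lie on one sphere, and strict convexity forces them to be equal. By (5), the $x_j^i$ are equal too. The path is therefore a single route. ∎

### C.2. Proof of Lemma 4.2

Choose all values of all $h_i$ independently and uniformly in $\Gamma$. We will use $q^{d+1}\le2^k$, which holds because $(d+1)d(d+4\log_2d)\le d^4$ for $d\ge4$. For a string $p$, write $p_{2:j}=(p_2,\dots,p_j)$.

**Step 1: a uniform bound on weights.** Fix $j\in\{2,\dots,d\}$. A *weight system* is a tuple $f$ of functions $f_1,\dots,f_k:\Gamma^{j-1}\to\{1,2,\dots\}$ such that
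$$\sum_{c\in\Gamma}f_i(z,c)\le2q\qquad\text{for all }i\text{ and all }z\in\Gamma^{j-2}.$$
For each $(i,z)$ there are $\binom{2q}{q}\le4^q$ choices. So there are at most $4^{kq^{j-1}}$ weight systems. For $\xi\in\Gamma^{j-1}$, define
$$\Psi_f(\xi)=\max_{(x,y):\,x_{<j}=\xi}\ \prod_{i=1}^kf_i\big(\phi_i(x,y)_{2:j}\big).$$

Condition on the shifts used at positions before $j$. The variables $\Psi_f(\xi)$ are then independent across $\xi$, since $\Psi_f(\xi)$ depends only on the values $h_i(\xi,\cdot)$.

For fixed $(x,y)$, the $k$ symbols $\phi_i(x,y)_j$ are independent and uniform, so the product has conditional mean at most $2^k$. Only $(x_j,y_{\le j})$ matters in the maximum, giving at most $q^{j+1}\le2^k$ choices. Hence $\Psi_f(\xi)$ has conditional mean at most $4^k$, and
$$\mathbb E\sum_f\prod_\xi\Psi_f(\xi)\le16^{kq^{j-1}}.$$
By Markov's inequality, this sum exceeds $32^{kq^{j-1}}$ with probability at most $2^{-k}$. Since $d2^{-k}<1$, we can fix the shifts so that for every $j$ and every weight system $f$,
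$$q^{-(j-1)}\sum_\xi\ln\Psi_f(\xi)\le k\ln32.\tag{6}$$

**Step 2: entropy of a cover.** Suppose a set of gates contains the gates of a route $(x,y(x))$ for every $x$. Let $X$ be uniform on $\Gamma^d$, and put $Z^i=\phi_i(X,y(X))$. For a given $j$, define
$$f_i(z,c)=1+\big\lfloor q\Pr(Z^i_j=c\mid Z^i_{2:j-1}=z)\big\rfloor,$$
with value $1$ if the conditioning event has probability zero. This is a weight system. Writing $\mathsf H$ for Shannon entropy in nats, we have
$$\ln q-\mathsf H(Z^i_j\mid Z^i_{2:j-1})\le\mathbb E\ln f_i(Z^i_{2:j}).$$
The right-hand sides sum over $i$ to at most $\mathbb E\ln\Psi_f(X_{<j})$. This is at most $k\ln32$ by (6). Summing over $j$ and applying the chain rule gives
$$\frac1k\sum_{i=1}^k\mathsf H(Z^i_{2:d})\ge(d-1)\ln(q/32).$$
The set contains at least $\exp\mathsf H(Z^i_{2:d})$ gates in layer $i$. By the arithmetic–geometric mean inequality, it contains at least $k(q/32)^{d-1}=C$ gates in total. ∎

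### C.3. Proof of Lemma 4.3

Delete from $H$ every gate edge with no endpoint in $U$. Gates are node-disjoint, so fewer than $C$ remain. By Lemma 4.2, there is an $x$ none of whose routes survives. By Lemma 4.1, the set $S$ of nodes still reachable from $a_x$ excludes $b_x$.

Let $D$ list $V\setminus S$ first and $S$ second, each in the order of $G$. It reverses exactly the edges of $G$ that leave $S$, including $a_x\to b_x$. Every edge of $H$ leaving $S$ is a deleted gate, and the deleted gates form a matching avoiding $U$. ∎

### C.4. Proof of Theorem 4.4

An alternative reversing $a_x\to b_x$ reverses an edge on each of its $P$ routes. These edges provide $P$ distinct internal nodes with $\gamma_v=1$. So $\omega\equiv1/P$ is feasible, and $T_n\le n/P$.

Now suppose $|\omega|<C/(2r)$. The set $U=\{v:\omega_v>1/(2r)\}$ has fewer than $C$ nodes. The alternative from Lemma 4.3 has $\gamma_v\le1/n$ on $U$ and $\gamma_v\le1$ elsewhere. Any $r$ of the terms $\omega_v\gamma_v$ therefore sum to at most $1/2+|\omega|/n<1$. Hence $T_r\ge C/(2r)$, and (2) gives
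$$T_r/T_n\ge CP/(2rn)\ge n/(r\rho_n).\qquad∎$$

### C.5. Proof of Corollary 4.5

In $H$, give gates cost $1$ and other edges cost $0$, and take the pairs $(a_x,b_x)$. Capacity $1/P$ on every edge is feasible and costs at most $n/P$. By Lemmas 4.1 and 4.2, every integral solution costs at least $C$. The gap is at least $CP/n\ge n/\rho_n$.

For the upper bound, take feasible capacities $\xi_e$ in any instance, and keep each edge independently with probability $\min\{1,2n\xi_e\}$. A cut separating a pair has capacity at least $1$, so it is left empty with probability at most $e^{-2n}$. There are at most $2^n$ cuts, so the result is feasible with probability at least $1/2$. Its expected cost given feasibility is at most $4n$ times the fractional cost. ∎

## D. Deferred Proofs from Section 5

### D.1. The interventional distributions

Fix $n$ and let $\theta\to0$. All partial covariances of distinct nodes $v,w$ equal $\theta W_{vw}+O(\theta^2)$. For small $\theta$ they are nonzero, so the skeleton is complete and the distribution is faithful.

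The matrix $B^D$ of regression coefficients has entries $B^D_{wv}=\theta W_{vw}\mathbf 1\{v\to w\text{ in }D\}+O(\theta^2)$. A sample at $v$ has law $N(\mu^D(v),\Sigma)$, where $\mu^D(v)$ is column $v$ of $(I-B^D)^{-1}$. Thus $\mu^D_v(v)=1$, and for $w\ne v$,
$$\mu^D_w(v)=\theta W_{vw}\mathbf 1\{v\to w\text{ in }D\}+O(\theta^2).\tag{7}$$
In particular, every edge of every $D$ has a nonzero causal effect for small $\theta$. The Kullback–Leibler divergence between the laws of a sample at $v$ under $G$ and under $D$ is
$$\mathrm{KL}_v(D)=\frac{\theta^2}2\sum_{w:\ vw\text{ reversed in }D}W_{vw}^2+O(\theta^3).$$

There are finitely many $D$. So we may take $\theta$ small enough that $0\prec\Sigma\preceq2I$, that $\theta^2P\le1$, that the error in (7) is at most $\theta/(4L)$ in absolute value, and that
$$\mathrm{KL}_v(D)\le\theta^2\big(\#\{\text{edges of }H\text{ at }v\text{ reversed in }D\}+1/n\big).\tag{8}$$

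### D.2. Part 1 of Theorem 5.2

We may draw in advance an independent i.i.d. stream $X^{v,1},X^{v,2},\dots$ of samples for each node $v$. Let $H_x$ be the set of $PL$ edges on the routes of $x$, and define
$$Z_m=\sum_{(v\to w)\in H_x}X^{v,m}_w.$$
These variables are i.i.d. Gaussian. Their variance is at most $2PL$, because $\Sigma\preceq2I$ and different streams are independent.

By (7), their mean under $G$ is at least $\theta P(L-1/4)$. A DAG reversing $a_x\to b_x$ reverses at least $P$ edges of $H_x$, so under it the mean is at most $\theta P(L-3/4)$. With $\lambda=\theta/(4L)$, put
$$S_m=\exp\Big(\lambda\big(Z_m-\theta P(L-\tfrac34)\big)-\lambda^2PL\Big).$$
Then $\mathbb E[S_m]\le1$ under every such DAG.

Reject as soon as, for some $m$, every node has been sampled at least $m$ times and $S_1\cdots S_m\ge|F|/\alpha$. Ville's inequality bounds the probability that this product ever reaches the threshold by $\alpha/|F|$. That event depends only on the streams, so the level holds under every policy.

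Put $\eta=\theta^2P/(16L)\le1$. Under $G$, the variable $\ln S_m$ is Gaussian with mean at least $\eta$ and variance at most $2\eta$. Hence $\mathbb E_G[S_m^{-1/2}]\le e^{-\eta/4}$. Under round-robin sampling, Markov's inequality and a union bound over the targets give
$$\Pr\nolimits_G(\tau>nm)\le|F|\,(|F|/\alpha)^{1/2}e^{-m\eta/4}.$$
Truncating this bound at $1$ and summing over $m$ yields
$$\mathbb E_G[\tau]=O\!\left(\frac{nL\ln(n/\alpha)}{\theta^2P}\right),$$
which is at most $\rho_n\tau_0$ by (2). ∎

### D.3. Parts 2 and 3 of Theorem 5.2

Let $N_v(t)$ count the samples at $v$ up to time $t$. We use a change of measure, as is standard for bandits (Kaufmann et al., 2016), but apply it only on the support of a test.

**Lemma D.1.** *Consider a test of level $e^{-\Lambda}$ with support $R$, a DAG $D$ in its null, and any policy. Let $\sigma$ be its rejection time and put $K_t=\sum_{v\in R}N_v(t)\,\mathrm{KL}_v(D)$. For $0<\varepsilon<\Lambda$,*
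$$\Pr\nolimits_G(\sigma<\infty,\ K_\sigma\le\varepsilon)\le\exp\big(-(\sqrt\Lambda-\sqrt\varepsilon)^2\big).$$

*Proof.* Call this event $A$. Let $\mathbb Q$ be the law of the interaction when samples at $R$ follow $D$ and all other samples follow $G$. Under $D$, a randomized policy can reproduce this interaction by discarding each sample outside $R$ and simulating a replacement from $G$. The test sees no difference, so $\mathbb Q(A)\le e^{-\Lambda}$.

Let $\mathcal L_t$ be the likelihood ratio of $\Pr_G$ to $\mathbb Q$ after $t$ rounds. For Gaussians with a common covariance, the $p$th moment of the one-step ratio is $e^{p(p-1)\mathrm{KL}}$. Thus $\mathcal L_t^pe^{-p(p-1)K_t}$ is a nonnegative $\mathbb Q$-martingale with mean one. For $p>1$, Hölder's inequality and optional stopping give
$$\Pr\nolimits_G(A)=\mathbb E_{\mathbb Q}[\mathcal L_\sigma\mathbf 1_A]\le\mathbb Q(A)^{1-1/p}\,\big(\mathbb E_{\mathbb Q}[\mathcal L_\sigma^p\mathbf 1_A]\big)^{1/p}\le e^{-\Lambda(1-1/p)+(p-1)\varepsilon}.$$
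Take $p=\sqrt{\Lambda/\varepsilon}$. ∎

**Lemma D.2.** *Consider an $r$-local procedure with $M$ tests of level $e^{-\Lambda}$, where $\Lambda>\Lambda_0:=\ln(2^{r+1}M)$. Put $\varepsilon=(\sqrt\Lambda-\sqrt{\Lambda_0})^2$. Then $\mathbb E_G[\tau]\ge C\varepsilon/(4r\theta^2)$.*

*Proof.* For each test $j$ and each subset $J$ of its support $R_j$, fix in advance a DAG $D_{j,J}$ in its null whose reversed $H$-edges form a matching avoiding $J$, whenever one exists. Let $A_{j,J}$ be the event of Lemma D.1 for this test and this DAG. The union of these events has probability at most $2^rMe^{-\Lambda_0}=1/2$ under $G$.

Put $m=\varepsilon/(2r\theta^2)$ and suppose $\tau\le Cm$. The set $U=\{v:N_v(\tau)>m\}$ has fewer than $C$ nodes. The alternative supplied by Lemma 4.3 lies in the null of some test $j$ that has rejected by time $\tau$. Hence $D_{j,J}$ exists for $J=U\cap R_j$. By (8) and $C\le n$,
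$$\sum_{v\in R_j}N_v(\tau)\,\mathrm{KL}_v(D_{j,J})\le\theta^2(rm+\tau/n)\le\theta^2(r+1)m\le\varepsilon.$$
So $A_{j,J}$ occurs. It follows that $\Pr_G(\tau\le Cm)\le1/2$, and $\mathbb E_G[\tau]\ge Cm/2$. ∎

**Part 2.** Take $r=2$, $M=2|\overline G|$ and $\Lambda=\ln(|\overline G|/\alpha)$. For $\alpha\le1/20$,
$$\Lambda-\Lambda_0=\ln\frac1{16\alpha}\ge\frac1{14}\ln\frac1\alpha,\qquad\Lambda\le(1+\ln n)\ln\frac1\alpha.$$
Therefore
$$\varepsilon\ge\frac{(\Lambda-\Lambda_0)^2}{4\Lambda}\ge\frac{\ln(1/\alpha)}{784(1+\ln n)}.$$
Lemma D.2 and (2) give $\mathbb E_G[\tau]\ge n\tau_0/\rho_n$.

**Part 3.** Take $\Lambda=\ln(1/\alpha)$. The hypothesis says $\Lambda\ge4\Lambda_0$, so $\varepsilon\ge\Lambda/4$. Lemma D.2 and (2) give $\mathbb E_G[\tau]\ge C\tau_0/(16r)\ge n\tau_0/(r\rho_n)$. ∎
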